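\documentclass[a4paper,12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem*{theorem}{Theorem}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\newcommand{\hJ}{\hat{\mathbf{J}}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\du}{\dot{\mathbf{u}}}
\newcommand{\dv}{\dot{\mathbf{v}}}
\newcommand{\dw}{\dot{\mathbf{w}}}
\newcommand{\dz}{\dot{\mathbf{z}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nul}{\mathbf{0}}
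\newcommand{\half}{\tfrac{1}{2}}

\begin{document}
\title{A Short Derivation of Coupled PCA and SVD Learning Rules from a
Single-Neuron Newton Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Coupled learning rules estimate an eigenvector together with
its eigenvalue (principal component analysis, PCA), or a pair of
singular vectors together with its singular value (singular value
decomposition, SVD). M\"oller (2020) obtained four such rules, for
weight vectors of unit length or unit sum, from Newton's zero-finding
method. Each case required a change of basis, a matrix inversion, and a
transformation back. Here we show that one substitution reduces all four
Newton equations to the same equation for a single neuron, which is
solved by taking one scalar product. This yields exactly the known
rules. The same equation gives their convergence speeds at all zero
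points with non-zero scalar estimates, without evaluating a block
determinant. In particular, the second singular triple of the
constant-sum SVD rule, whose stability had been left open, is a saddle
point.
\end{abstract}

\tableofcontents

\section{Introduction}

The convergence speed of Hebbian rules for PCA \citep{Oja82} and SVD
\citep{Diamantaras94} depends on the scale of the data. Coupled rules
remove this dependence by dividing the update of each vector estimate by
a scalar estimate which is learned at the same time
\citep{Moeller04,Kaiser10}.

\citet{Moeller20} derived coupled rules by applying Newton's
zero-finding method to the eigen equations or the SVD equations,
extended by constraints on the weight vectors. His main result is not
formulated as a theorem. It says that this method, with the
non-principal eigenvalues or singular values neglected in the Jacobian,
produces four explicit systems of ordinary differential equations
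(ODEs), and that these approach the principal solution with
approximately unit speed from all directions. The argument is laborious
in two places:
\begin{enumerate}
\item For each system, the Jacobian is transformed to a basis of
  eigenvectors or singular vectors, approximated, inverted by
  Gauss-Jordan elimination, and transformed back. For the sum
  constraint, two normalizations of each vector have to be tracked.
\item Stability is studied separately, for a simplified form of the
  constant-sum SVD rule, by expanding a block determinant. One fixed
  point remains undecided.
\end{enumerate}
\citet[section 5.1]{Moeller20} himself suspects that a simpler
derivation exists. For Euclidean PCA, he later replaced the Gauss-Jordan
step by a permutation, but kept the change of basis
\citep[section 7.1]{Moeller22}. \citet{Feng17} derive coupled Euclidean
PCA rules from an information criterion without computing the inverse
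Hessian (the full text was not available to us for comparison).
Stability analyses for Euclidean constraints are given by
\citet{Moeller04}, \citet{Kaiser10}, and \citet{Feng16}.

Our derivation rests on the following observation. After the
approximation, the data matrix has rank one, so it contributes only a
multiple of the weight vector to the Newton equation. The update of the
scalar estimate also contributes a multiple of the weight vector. If the
two coefficients are merged into one unknown, the data matrix disappears
and, in the SVD case, the two neurons separate. The merged unknown is
then determined from the linearized constraint. This last step is a
standard elimination in Newton-type eigenvalue solvers
\citep{Peters79,Olsen90,Sleijpen96}. Our contribution is the reduction
of all four derivations, and of the stability analysis, to its simplest
instance.

\section{Newton Zero-Finding Framework}\label{sec_framework}

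\subsection{Truncated Jacobian and Main Result}

Let $\mC=E\{\vx\vx^T\}$ be an $n\times n$ covariance matrix with
eigenvalues $\lambda_1\ge\ldots\ge\lambda_n\ge0$, and let
$\mA=E\{\vy\vx^T\}$ be an $m\times n$ cross-covariance matrix with
singular values $\mu_1\ge\ldots\ge\mu_{\min\{m,n\}}\ge0$. The state
$\vz$ consists of vector estimates ($\vw$, or $\vu$ and $\vv$) and
scalar estimates ($\lambda$, or $\sigma$ and possibly $\rho$).
\emph{Throughout, we only consider states in which each of these
estimates is non-zero.}

Let $\vf(\vz)$ have the Jacobian $\mJ$ at a zero point $\vz_0$. For a
smooth matrix function $\mK$, the ODE
\begin{equation}\label{eq_ode}
\dz=-\mK(\vz)\,\vf(\vz)
\end{equation}
has the linearization $-\mK(\vz_0)\mJ$ at $\vz_0$, since
$\vf(\vz_0)=\nul$. Newton's choice $\mK(\vz_0)=\mJ^{-1}$ gives $-\mI$,
that is, unit speed from all directions. Coupled rules use the
\emph{truncated Jacobian} $\hJ$ instead of $\mJ$. It is obtained by
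replacing the data matrix in $\mJ$ by its rank-one component belonging
to $\vz_0$:
\begin{equation}\label{eq_trunc}
\hC=\lambda\frac{\vw\vw^T}{\vw^T\vw},\qquad
\hA=\kappa\,\vu\vv^T\quad\text{with}\quad
\kappa=\frac{\mu}{\|\vu\|\|\vv\|},\quad
\mu=\frac{\vu^T\mA\vv}{\|\vu\|\|\vv\|}.
\end{equation}
At the principal zero point, this is the approximation of
\citet{Moeller20}, written in the original coordinates.

\begin{theorem}
For PCA and SVD, each with Euclidean or constant-sum constraint, let
$\vf$ be the zero-point function given in section \ref{sec_pca} or
\ref{sec_svd}.
\begin{enumerate}
\item[(a)] At every zero point $\vz_0$, the matrix $\hJ$ is invertible.
  The learning rules \eqref{eq_pca_l2}, \eqref{eq_pca_sum},
  \eqref{eq_svd_l2}, and \eqref{eq_svd_sum} have the form \eqref{eq_ode}
  with $\mK(\vz_0)=\hJ^{-1}$.
\item[(b)] At a zero point belonging to $\lambda_i$ or $\mu_i$, the
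  linearized rule has the eigenvalues
  \begin{equation}\label{eq_spec}
  -1+\frac{\lambda_j}{\lambda_i}\quad\text{(PCA)},\qquad
  -1\pm\frac{\mu_j}{\mu_i}\quad\text{(SVD)},\qquad j\ne i,
  \end{equation}
  and all remaining eigenvalues are $-1$.
\item[(c)] The stationary points of the simplified constant-sum rules
  \eqref{eq_pca_mod} and \eqref{eq_svd_mod} are exactly the zero points
  of $\vf$, and (b) also holds for these rules.
\end{enumerate}
\end{theorem}

By the principle of linearized stability, a principal zero point is thus
an attractor whenever $\lambda_1>\lambda_2$ or $\mu_1>\mu_2$,
respectively. Its convergence speeds differ from $1$ by at most
$\lambda_2/\lambda_1$ or $\mu_2/\mu_1$. A zero point with
$\lambda_i<\lambda_1$ or $\mu_i<\mu_1$ has eigenvalues of both signs and
is a saddle point. Note that under the sum constraint, only eigenvectors
and singular vectors with non-zero element sum give rise to zero points.

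Part (a) is proved in sections \ref{sec_pca} and \ref{sec_svd}, parts
(b) and (c) in appendix \ref{app_stab}. Each derivation has two steps:
\begin{enumerate}
\item \emph{Solve} the linear system $\hJ\dz=-\vf$, with the
  coefficients taken at a zero point and with an arbitrary right-hand
  side $\vf$. The solution formula is linear in $\vf$ and defines $\mK$.
\item \emph{Insert} the current state $\vz$ and $\vf=\vf(\vz)$ into this
  formula.
\end{enumerate}
Relations which only hold at zero points, such as the constraints, are
used in the first step but never in the second.

\subsection{Single-Neuron Equation}

All cases will lead to the following equations for a vector $\dw$ and a
scalar $t$, where $\lambda\ne0$ and $\vc^T\vw=1$:
\begin{equation}\label{eq_neuron}
\lambda\dw+t\vw=\vr,\qquad \vc^T\dw=-g.
\end{equation}
Multiplying the first equation by $\vc^T$ gives the unique solution
\begin{equation}\label{eq_sol}
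t=\vc^T\vr+\lambda g,\qquad \dw=\lambda^{-1}(\vr-t\vw).
\end{equation}
In the insertion step, $\vr=\vh-\lambda\vw$ with a Hebbian term $\vh$,
while $g$ is the constraint function and $\vc$ its gradient. For the
\emph{Euclidean constraint}, $g=\half(\vw^T\vw-1)$ and $\vc=\vw$. Then
$t=\vw^T\vh-\half\lambda(\vw^T\vw+1)$, and therefore
\begin{equation}\label{eq_l2}
\dw=\lambda^{-1}\bigl(\vh-(\vw^T\vh)\vw\bigr)+\half(\vw^T\vw-1)\vw.
\end{equation}
For the \emph{sum constraint}, $g=\one^T\vw-1$ and
$\vc=\one=(1,\ldots,1)^T$, so
\begin{equation}\label{eq_sum}
t=\one^T\vh-\lambda,\qquad
\dw=\lambda^{-1}\bigl(\vh-(\one^T\vh)\vw\bigr).
\end{equation}
For both constraints, $g=0$ implies $\vc^T\vw=1$, as required in the
solution step.

\section{PCA}\label{sec_pca}

\subsection{PCA Objective Function and Newton Equation}

The objective function $\half\vw^T\mC\vw/\vw^T\vw$ has the gradient
$(\mC\vw-\lambda\vw)/\vw^T\vw$, where $\lambda=\vw^T\mC\vw/\vw^T\vw$.
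Treating $\lambda$ as a variable and adding a constraint $g$, we get
\begin{equation}
\vf(\vw,\lambda)=\begin{pmatrix}\vr\\ g\end{pmatrix}
=\begin{pmatrix}\mC\vw-\lambda\vw\\ g(\vw)\end{pmatrix},\qquad
\hJ=\begin{pmatrix}\hC-\lambda\mI&-\vw\\ \vc^T&0\end{pmatrix}.
\end{equation}
Since $\hC\dw$ is a multiple of $\vw$, the system $\hJ\dz=-\vf$ is
exactly \eqref{eq_neuron} with
\begin{equation}\label{eq_pca_t}
t=\dot\lambda-\lambda\frac{\vw^T\dw}{\vw^T\vw}.
\end{equation}
It therefore has a unique solution, in which $\dw$ is given by
\eqref{eq_sol} and
\begin{equation}\label{eq_pca_lambda}
\dot\lambda=\frac{\vw^T(\lambda\dw+t\vw)}{\vw^T\vw}
=\frac{\vw^T\vr}{\vw^T\vw}.
\end{equation}

\subsection{PCA with Euclidean Weight Vector Norm}

At a zero point, $\vw^T\vw=1$, so the solution formula
\eqref{eq_pca_lambda} becomes $\dot\lambda=\vw^T\vr$. Insertion, using
\eqref{eq_l2} with $\vh=\mC\vw$, gives
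\begin{equation}\label{eq_pca_l2}
\begin{aligned}
\dw&=\lambda^{-1}\bigl(\mC\vw-(\vw^T\mC\vw)\vw\bigr)
     +\half(\vw^T\vw-1)\vw,\\
\dot\lambda&=\vw^T\mC\vw-\lambda\vw^T\vw.
\end{aligned}
\end{equation}

\subsection{PCA with Constant Weight Vector Sum}

From \eqref{eq_sum} with $\vh=\mC\vw$ and from \eqref{eq_pca_lambda} we
get
\begin{equation}\label{eq_pca_sum}
\dw=\lambda^{-1}\bigl(\mC\vw-(\one^T\mC\vw)\vw\bigr),\qquad
\dot\lambda=\frac{\vw^T\mC\vw}{\vw^T\vw}-\lambda.
\end{equation}
The simplified rule keeps the vector update and uses $t$ from
\eqref{eq_sum} as the scalar update:
\begin{equation}\label{eq_pca_mod}
\dot\lambda=\one^T\mC\vw-\lambda.
\end{equation}

\section{SVD}\label{sec_svd}

\subsection{SVD Objective Function and Newton Equation}

The objective function is $\mu$ from \eqref{eq_trunc}. Up to the factor
$(\|\vu\|\|\vv\|)^{-1}$, its gradients with respect to $\vu$ and $\vv$
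are
\begin{equation}\label{eq_svd_r}
\vr_u=\mA\vv-\sigma\vu,\qquad \vr_v=\mA^T\vu-\rho\vv,
\end{equation}
where $\sigma=\vu^T\mA\vv/\vu^T\vu$ and $\rho=\vu^T\mA\vv/\vv^T\vv$. We
now treat $\sigma$ and $\rho$ as variables. Wherever
$\vr_u=\nul$ and $\vr_v=\nul$, they take these values again, so that
\begin{equation}\label{eq_svd_zero}
\sigma=\kappa\,\vv^T\vv,\qquad \rho=\kappa\,\vu^T\vu,\qquad
\sigma\rho=\mu^2.
\end{equation}
The rows of $\hJ\dz=-\vf$ belonging to \eqref{eq_svd_r} are
$\hA\dv-\sigma\du-\dot\sigma\vu=-\vr_u$ and
$\hA^T\du-\rho\dv-\dot\rho\vv=-\vr_v$. With $\hA=\kappa\vu\vv^T$ they
read
\begin{equation}\label{eq_svd_newton}
\begin{aligned}
\sigma\du+t_u\vu&=\vr_u,&\qquad t_u&=\dot\sigma-\kappa\,\vv^T\dv,\\
\rho\dv+t_v\vv&=\vr_v,&\qquad t_v&=\dot\rho-\kappa\,\vu^T\du.
\end{aligned}
\end{equation}

\subsection{SVD with Euclidean Weight Vector Norm}

In this case there is one scalar estimate, $\rho=\sigma$, and one
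constraint: $\vf$ consists of $\vr_u$, $\vr_v$, and
$g_u=\half(\vu^T\vu-1)$. At a zero point, \eqref{eq_svd_zero} gives
$\|\vv\|=\|\vu\|=1$ and $\kappa=\sigma$. We multiply the two lines of
\eqref{eq_svd_newton} by $\vu^T$ and $\vv^T$, respectively:
\begin{equation}
\vu^T\vr_u=\dot\sigma+\sigma(\vu^T\du-\vv^T\dv),\qquad
\vv^T\vr_v=\dot\sigma-\sigma(\vu^T\du-\vv^T\dv).
\end{equation}
Their sum and difference, together with the constraint row
$\vu^T\du=-g_u$, yield
\begin{equation}
\dot\sigma=\half(\vu^T\vr_u+\vv^T\vr_v),\qquad
\vv^T\dv=-g_v,\qquad
g_v:=g_u+\frac{\vu^T\vr_u-\vv^T\vr_v}{2\sigma}.
\end{equation}
Thus $\du$ and $\dv$ each satisfy \eqref{eq_neuron} and are given by
\eqref{eq_sol}. The square system has at most one solution, so $\hJ$ is
invertible.

In the insertion step,
$\vu^T\vr_u-\vv^T\vr_v=\sigma(\vv^T\vv-\vu^T\vu)$, so that
$g_v=\half(\vv^T\vv-1)$. Hence \eqref{eq_l2} applies to both neurons:
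\begin{equation}\label{eq_svd_l2}
\begin{aligned}
\du&=\sigma^{-1}\bigl(\mA\vv-(\vu^T\mA\vv)\vu\bigr)
     +\half(\vu^T\vu-1)\vu,\\
\dv&=\sigma^{-1}\bigl(\mA^T\vu-(\vv^T\mA^T\vu)\vv\bigr)
     +\half(\vv^T\vv-1)\vv,\\
\dot\sigma&=\vu^T\mA\vv-\half\sigma(\vu^T\vu+\vv^T\vv).
\end{aligned}
\end{equation}

\subsection{SVD with Constant Weight Vector Sum}

Now $\vf$ consists of $\vr_u$, $\vr_v$, $g_u=\one^T\vu-1$, and
$g_v=\one^T\vv-1$. With the constraint rows $\one^T\du=-g_u$ and
$\one^T\dv=-g_v$, the system \eqref{eq_svd_newton} consists of two
separate copies of \eqref{eq_neuron}. They determine $\du,t_u$ and
$\dv,t_v$ uniquely, and with them $\dot\sigma=t_u+\kappa\vv^T\dv$ and
$\dot\rho=t_v+\kappa\vu^T\du$. Insertion, using \eqref{eq_sum}, gives
\begin{equation}\label{eq_svd_sum}
\begin{aligned}
\du&=\sigma^{-1}\bigl(\mA\vv-(\one^T\mA\vv)\vu\bigr),\\
\dv&=\rho^{-1}\bigl(\mA^T\vu-(\one^T\mA^T\vu)\vv\bigr),\\
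\dot\sigma&=\one^T\mA\vv-\sigma-\frac{\mu}{\rho\|\vu\|\|\vv\|}
  \bigl[(\vv^T\vv)(\one^T\mA^T\vu)-\vv^T\mA^T\vu\bigr],\\
\dot\rho&=\one^T\mA^T\vu-\rho-\frac{\mu}{\sigma\|\vu\|\|\vv\|}
  \bigl[(\vu^T\vu)(\one^T\mA\vv)-\vu^T\mA\vv\bigr].
\end{aligned}
\end{equation}
This completes the proof of part (a). The simplified rule keeps the
vector updates and uses $t_u$ and $t_v$ as the scalar updates:
\begin{equation}\label{eq_svd_mod}
\dot\sigma=\one^T\mA\vv-\sigma,\qquad \dot\rho=\one^T\mA^T\vu-\rho.
\end{equation}

\section{Discussion}

\subsection{Comparison with the Original Derivation}

The rules \eqref{eq_pca_l2}, \eqref{eq_pca_sum}, \eqref{eq_svd_l2}, and
\eqref{eq_svd_sum} agree term by term with equations (34,\,35),
(56,\,57), (81--83), and (107--110) of \citet{Moeller20}, also where the
constraints are violated. His online rules result from the Euclidean and
the simplified rules by substituting $\vx\vx^T$ for $\mC$ and $\vy\vx^T$
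for $\mA$. Apart from the factor $\lambda^{-1}$, the vector update in
\eqref{eq_sum} enforces the sum constraint multiplicatively in the sense
of \citet{Miller94}.

The derivation also settles three points which remained open in the
original work:
\begin{itemize}
\item The simplified rules \eqref{eq_pca_mod} and \eqref{eq_svd_mod}
  were introduced there as additional approximations. By
  \eqref{eq_pca_t} and \eqref{eq_svd_newton}, they are the Newton rules
  obtained when the data matrix is omitted from the Jacobian altogether.
  By part (c), this leaves the eigenvalues of the linearization
  unchanged.
\item The Euclidean singular value $\mu$ can be removed from
  \eqref{eq_svd_sum}. By \eqref{eq_svd_zero}, the updates
  $\dot\sigma=t_u+\sigma\,\vv^T\dv/\vv^T\vv$ and
  $\dot\rho=t_v+\rho\,\vu^T\du/\vu^T\vu$ have the same $\mK(\vz_0)$, so
  parts (a) and (b) hold for them as well.
\item If $\mu_1>\mu_2>0$, the second singular triple has the positive
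  eigenvalue $\mu_1/\mu_2-1$ and is unstable.
\end{itemize}
At non-principal triples, \eqref{eq_spec} differs from the eigenvalues
given by \citet[appendix C]{Moeller20}, who finds an eigenvalue $0$ at
the second triple. His computation identifies the transformed $\vu$ and
$\vv$ with multiples of the \emph{first} coordinate vectors, which is
only correct at the principal triple. As a direct check, take
$\mA=\operatorname{diag}(\mu_1,\mu_2)$ and the zero point
$\vu=\vv=(0,1)^T$, $\sigma=\rho=\mu_2$. To first order, the first
components $a$ of $\vu$ and $b$ of $\vv$ obey
$\dot a=(\mu_1/\mu_2)b-a$ and $\dot b=(\mu_1/\mu_2)a-b$, in agreement
with \eqref{eq_spec}.

\subsection{Other Constraints and Limitations}

A general smooth constraint $\gamma(\vw)=0$ with
$\vw^T\nabla\gamma\ne0$ at the zero point needs no new computation.
Dividing its row of the Newton equation by $\vw^T\nabla\gamma$ leads to
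\eqref{eq_neuron} with $\vc=\nabla\gamma/(\vw^T\nabla\gamma)$ and
$g=\gamma/(\vw^T\nabla\gamma)$. The rules for PCA, and for SVD with one
such constraint per neuron, then follow from \eqref{eq_sol},
\eqref{eq_pca_lambda}, and \eqref{eq_svd_newton}. Part (b) holds for
them too, since its proof does not involve $\vc$.

As in the original work, the stability statements are local and concern
the averaged ODEs. We make no claim about global convergence or about
the stochastic convergence of the online rules.

\section{Conclusion}

Once the rank-one term of the Jacobian is merged with the scalar update,
the Newton equations for PCA and SVD reduce to $\lambda\dw+t\vw=\vr$ and
one linear constraint per neuron. The constraint determines $t$ and thus
the learning rule. Read modulo $\vw$, the same equation determines the
convergence speeds, which explains why they do not depend on the
constraint.

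\begin{thebibliography}{12}

\bibitem[Diamantaras and Kung(1994)]{Diamantaras94}
K.~I. Diamantaras and S.-Y. Kung.
Cross-correlation neural network models.
\emph{IEEE Transactions on Signal Processing}, 42(11):3218--3223, 1994.

\bibitem[Feng et~al.(2016)]{Feng16}
X.~Feng, X.~Kong, and H.~Ma.
Coupled cross-correlation neural network algorithm for principal
singular triplet extraction of a cross-covariance matrix.
\emph{IEEE/CAA Journal of Automatica Sinica}, 3(2):147--156, 2016.

\bibitem[Feng et~al.(2017)]{Feng17}
X.~Feng, X.~Kong, H.~Ma, and H.~Liu.
Unified and coupled self-stabilizing algorithms for minor and principal
eigen-pairs extraction.
\emph{Neural Processing Letters}, 45(1):197--222, 2017.

\bibitem[Kaiser et~al.(2010)]{Kaiser10}
A.~Kaiser, W.~Schenck, and R.~M\"oller.
Coupled singular value decomposition of a cross covariance matrix.
\emph{International Journal of Neural Systems}, 20(4):293--318, 2010.

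\bibitem[Miller and MacKay(1994)]{Miller94}
K.~D. Miller and D.~J.~C. MacKay.
The role of constraints in Hebbian learning.
\emph{Neural Computation}, 6(1):100--126, 1994.

\bibitem[M\"oller(2020)]{Moeller20}
R.~M\"oller.
Derivation of coupled PCA and SVD learning rules from a Newton
zero-finding framework. arXiv:2003.11456, 2020.

\bibitem[M\"oller(2022)]{Moeller22}
R.~M\"oller.
Derivation of learning rules for coupled principal component analysis in
a Lagrange-Newton framework. arXiv:2204.13460, 2022.

\bibitem[M\"oller and K\"onies(2004)]{Moeller04}
R.~M\"oller and A.~K\"onies.
Coupled principal component analysis.
\emph{IEEE Transactions on Neural Networks}, 15(1):214--222, 2004.

\bibitem[Oja(1982)]{Oja82}
E.~Oja.
A simplified neuron model as a principal component analyzer.
\emph{Journal of Mathematical Biology}, 15:267--273, 1982.

\bibitem[Olsen et~al.(1990)]{Olsen90}
J.~Olsen, P.~J{\o}rgensen, and J.~Simons.
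Passing the one-billion limit in full configuration-interaction (FCI)
calculations.
\emph{Chemical Physics Letters}, 169(6):463--472, 1990.

\bibitem[Peters and Wilkinson(1979)]{Peters79}
G.~Peters and J.~H. Wilkinson.
Inverse iteration, ill-conditioned equations and Newton's method.
\emph{SIAM Review}, 21(3):339--360, 1979.

\bibitem[Sleijpen and van~der Vorst(1996)]{Sleijpen96}
G.~L.~G. Sleijpen and H.~A. van~der Vorst.
A Jacobi-Davidson iteration method for linear eigenvalue problems.
\emph{SIAM Journal on Matrix Analysis and Applications},
17(2):401--425, 1996.

\end{thebibliography}

\appendix

\section{Stability Analysis}\label{app_stab}

If a linear map vanishes on a subspace $S$, it is block triangular in a
basis adapted to $S$. Its eigenvalues are then those of the induced map
modulo $S$, together with $\dim S$ zeros. We use this fact twice.

\paragraph{Newton rules (part (b))}

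By part (a), the linearization at $\vz_0$ is
\begin{equation}
-\hJ^{-1}\mJ=-\mI+\mE,\qquad \mE=-\hJ^{-1}(\mJ-\hJ).
\end{equation}
For a perturbation $\delta\vz$, the vector $\mE\,\delta\vz$ thus solves
the Newton equation $\hJ\dz=-\vf$ for $\vf=(\mJ-\hJ)\delta\vz$. The
constraint components of this right-hand side are zero, and the others
are
\begin{equation}\label{eq_rhs}
\vr=(\mC-\hC)\delta\vw\qquad\text{or}\qquad
\vr_u=(\mA-\hA)\delta\vv,\quad \vr_v=(\mA-\hA)^T\delta\vu.
\end{equation}
Let $S$ be spanned by the coordinate axes of the scalar estimates and by
the weight vectors of $\vz_0$, each placed in its own block. The
deflated matrices in \eqref{eq_rhs} annihilate $\vw$, $\vv$, and $\vu$,
respectively, by \eqref{eq_trunc} and \eqref{eq_svd_zero}. Hence $\mE$
vanishes on $S$. Modulo $S$, the terms $t\vw$, $t_u\vu$, and $t_v\vv$
drop out of \eqref{eq_neuron} and \eqref{eq_svd_newton}, so $\mE$ acts
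as
\begin{equation}\label{eq_quot}
\lambda^{-1}(\mC-\hC)\qquad\text{or}\qquad
\begin{pmatrix}\nul&\sigma^{-1}(\mA-\hA)\\
\rho^{-1}(\mA-\hA)^T&\nul\end{pmatrix}.
\end{equation}

For PCA, extend $\vw$ to an orthogonal basis of eigenvectors of $\mC$.
The added vectors form a basis modulo $S$ and are annihilated by $\hC$.
They are eigenvectors of \eqref{eq_quot} with the eigenvalues
$\lambda_j/\lambda_i$, $j\ne i$.

For SVD, the remaining left and right singular vectors, chosen
orthogonal to $\vu$ and $\vv$, likewise form a basis modulo $S$. On the
plane spanned by the $j$-th left and right singular vector, $j\ne i$,
the map \eqref{eq_quot} has the matrix
\begin{equation}
\begin{pmatrix}0&\mu_j/\sigma\\ \mu_j/\rho&0\end{pmatrix}.
\end{equation}
Its eigenvalues are $\pm\mu_j/\mu_i$, since $\sigma\rho=\mu^2=\mu_i^2$
by \eqref{eq_svd_zero}. The $|m-n|$ unpaired singular vectors are mapped
to zero. Subtracting $1$ from all eigenvalues of $\mE$ proves (b).

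\paragraph{Simplified rules (part (c))}

For each neuron, the scalar update $t$ and the vector update $\dw$ are
given by \eqref{eq_sol} at every state. Since $\lambda\ne0$, both vanish
if and only if $\vr=\nul$ and $g=0$. The stationary points are therefore
the zero points of $\vf$.

Let $-\mI+\mE'$ be the linearization of a simplified rule at $\vz_0$,
and let $S_0\subset S$ be spanned by the axes of the scalar estimates.
The vector updates are unchanged, so $\mE'$ and $\mE$ have the same rows
for the vector estimates. The derivative of \eqref{eq_pca_mod} or
\eqref{eq_svd_mod} with respect to the scalar estimates is $-\mI$. Hence
$\mE'$, like $\mE$, vanishes on $S_0$, and both induce the same map
modulo $S_0$. They therefore have the same eigenvalues. \qed

\end{document}
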